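# Near-Optimal Regret for Online Submodular Maximization with Bounded Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online maximization of monotone submodular functions over a matroid of rank $k$ on $n$ elements. Let $c$ be the curvature of the sum of the $T$ reward functions, and let $D=k\ln(en/k)$. Harvey, Liaw and Soma (2020) obtained $(1-c/e-\varepsilon)$-regret $O(\sqrt{DT})$. We show that $\sqrt T$ is not the optimal rate when $0<c<1$.

- We give an efficient algorithm, which knows neither $c$ nor $T$, whose regret at the exact ratio $1-c/e$ is
$$O\left(\min\left\{\sqrt{DT},\ \Big(\frac{D^2T}{c(1-c)}\Big)^{1/3},\ \frac{kD}{c},\ \frac{n\ln(en)}{c}\right\}\right).$$
- For $c$ bounded away from $1$, we show that all four terms are necessary, up to logarithmic factors, for any algorithm making polynomially many value queries. The lower bound is unconditional and holds for a cardinality constraint.

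## 1 Introduction

A set function $f:2^V\to\mathbb R$ is *monotone submodular* if its marginal gains $f(i\mid X)=f(X\cup i)-f(X)$ are nonnegative and nonincreasing in $X$. It has *curvature at most* $c\in[0,1]$ if
$$f(i\mid V\setminus i)\ge(1-c)f(i\mid\emptyset)\qquad\text{for all } i\in V.$$
Under a matroid constraint, the approximation threshold for such functions with polynomially many value queries is $1-c/e$ [20].

In the online problem, a player knows a matroid $\mathcal M=(V,\mathcal I)$. An oblivious adversary fixes monotone submodular functions $f_1,f_2,\ldots:2^V\to[0,1]$. In round $t$ the player chooses $S_t\in\mathcal I$, earns $f_t(S_t)$, and then receives a value oracle for $f_t$. With $f=\sum_{t\le T}f_t$, the $\alpha$-regret is
$$\operatorname{Reg}_\alpha(T)=\alpha\max_{S\in\mathcal I}f(S)-\sum_{t=1}^Tf_t(S_t).$$
In this model, Harvey, Liaw and Soma [13, Theorem 3.1] proved $\mathbf E[\operatorname{Reg}_{1-c/e-\varepsilon}(T)]=O(\sqrt{kT\ln(n/k)})$, where $c$ is the curvature of $f$. We ask how large the regret must be at the threshold itself.

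**Table 1:** Regret for curvature $0<c\le c_0<1$, omitting logarithms and constants that depend on $c_0$. Here $\nu=\min\{k,n/k\}$.

| horizon | known [13], ratio $1-c/e-\varepsilon$ | **our upper and lower bounds**, ratio $1-c/e$ |
|---|---|---|
| $k\le T\le k/c^2$ | $\sqrt{kT}$ | $\sqrt{kT}$ |
| $k/c^2\le T\le k\nu^3/c^2$ | $\sqrt{kT}$ | $(k^2T/c)^{1/3}$ |
| $T\ge k\nu^3/c^2$ | $\sqrt{kT}$ | $\min\{k^2,n\}/c$ |

### 1.1 Our contribution

Table 1 displays the rates we obtain.

- Theorem 3.1 removes the loss $\varepsilon$ for every $c$. For fixed $c\in(0,1)$ it lowers the exponent of $T$ from $1/2$ to $1/3$, and for every $c>0$ the regret stays bounded as $T\to\infty$. The algorithm makes $O(n^2)$ value queries per round, compared with $\tilde O(n^4/\varepsilon^3)$ in [13].
- Theorem 4.1 gives a lower bound that matches in every row of the table, even for players with unlimited computation.

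The upper and lower bounds differ by logarithmic factors. The lower bound does not cover $c\to1$, and we make no claim of optimality there.

### 1.2 Technical overview

**Upper bound.** Following [20, 5, 13], we split each reward into a modular part and a curved part. The ratio $1-1/e$ for the curved part can be proved by sampling element $i$ with probability $1-e^{-x_i}$. Rounding does at least as well as sampling with probability $x_i$, so an intensity of about $x_i^2/2$ is left unused. We spend it on starting the integration path at $\theta x$ instead of $\mathbf 0$, and we add a corresponding bonus to the rewards of an online linear optimization (OLO) algorithm.

This raises the ratio by $\Omega(c\theta)$. The cost is $O(c\theta^2T/(1-c))$, because curvature limits the sum of all singleton values. A first-order regret bound converts the gain in ratio into regret $O(D/(c\theta))$, and balancing the two terms gives the cube root.

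For the bound $\tilde O(n/c)$, we let the shift of each element follow its density in the matroid. A small perturbation of the comparator then cancels the cost entirely.

**Lower bound.** The adversary first plays random linear functions. By chance, a constant fraction of the elements end up with unusually large reward. The adversary then plays a hard submodular function supported on these elements, scaled to make the curvature at most $c$. The benchmark keeps the advantage from the first phase, and the player cannot recover it in the second. This requires an offline hard instance whose ratio is within $\tilde O(1/k+k/n)$ of $1-1/e$.

### 1.3 Related work

Streeter and Golovin [19] introduced the online problem, and Golovin, Krause and Streeter [11] treated general matroids. The use of first-order bounds for it is due to [13]. Pedramfar and Aggarwal [16] recently obtained the exact ratio $1-c/e$ with $O(\sqrt T)$ regret for continuous objectives that each have curvature at most $c$. Their lower bounds concern the ratio and not the rate. Logarithmic regret is known for strongly DR-submodular objectives [17], whereas we allow most rewards to be linear. See [15, 22] for recent results with bandit feedback.

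We borrow several tools.

- The exponentially weighted gradient comes from non-oblivious search [8, 23], and Poisson sampling from [1].
- That unused intensity improves the offline ratio for dense constraints goes back to Feldman, Naor and Schwartz [6]; see also [7].
- Partial enumeration and hidden-set hard instances are due to Nemhauser and Wolsey [14]; see also [21]. Our term $kD/c$ simply combines partial enumeration with a first-order bound.
- Our OLO algorithm uses correction terms and per-coordinate learning rates, as in [18, 3].

### 1.4 Organization

Section 2 collects our tools. Section 3 gives the algorithm and its analysis, and Section 4 proves the lower bound. Supporting proofs are in the appendices.

## 2 Preliminaries

We write $\alpha=1-c/e$ and $D=k\ln(en/k)$, so that $D\ge\max\{k,\ln(en)\}$. Fractions with denominator zero are read as $+\infty$. For vectors, $x\circ y$ is the coordinatewise product, $x^2=x\circ x$, and $x(S)=\sum_{i\in S}x_i$.

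We assume $f_t(\emptyset)=0$, since subtracting $f_t(\emptyset)$ cannot decrease the regret. We also assume that $k\ge1$ and that $\mathcal M$ has no loops, since deleting elements preserves the curvature condition.

Let $P=\{x\ge0:x(X)\le\operatorname{rk}(X)\text{ for all }X\subseteq V\}$ be the matroid polytope. The multilinear extension $H(x)$ of a set function $h$ is its expected value on a set containing each $i$ independently with probability $x_i$. Given only $x\in P$ and the matroid, swap rounding [2] efficiently returns $S\in\mathcal I$ with $\mathbf E[h(S)]\ge H(x)$ for every submodular $h$.

**Poisson extension.** Let $h$ be monotone submodular with $h(\emptyset)=0$. For $u\in\mathbb R^V_{\ge0}$, let $R(u)$ contain each $i$ independently with probability $1-e^{-u_i}$, and put $G(u)=\mathbf E[h(R(u))]$. Then $\partial_iG(u)=\mathbf E[h(i\mid R(u))]$. Hence $\nabla G$ is nonnegative and nonincreasing in $u$, and
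$$h(S)\le G(u)+\langle\nabla G(u),\mathbf 1_S\rangle,\qquad \langle\nabla G(u),u\rangle\le G(u).\tag{2.1}$$
The first inequality is the expectation of $h(S)\le h(R)+\sum_{i\in S}h(i\mid R)$. The second is concavity along the segment from $\mathbf 0$ to $u$. Since $-\ln(1-a)\ge a+a^2/2$ on $[0,1]$, we also have
$$G(x+x^2/2)\le H(x)\qquad(x\in[0,1]^V).\tag{2.2}$$

**Densities.** Let $\rho$ be the point of minimum Euclidean norm in the base polytope of $\mathcal M$. Fujishige [9] showed that every set $U_\tau=\{i:\rho_i\le\tau\}$ satisfies $\rho(U_\tau)=\operatorname{rk}(U_\tau)$. The vector $\rho$ can be computed in polynomial time by submodular minimization [9, 10]. Put $L_i=\ln(e/\rho_i)$. The next lemma is proved in Appendix A.

**Lemma 2.1.** *Let $y\in P$ and $\varepsilon\in(0,1]$. Then:*

1. *$1/n\le\rho_i\le1$ for all $i$;*
2. *$\sum_iy_i/\rho_i\le n$ and $\sum_iy_iL_i\le D$;*
3. *$(\mathbf 1-\varepsilon\rho)\circ y+\varepsilon\rho^2\in P$.*

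**Online linear optimization.** An OLO algorithm picks $x_t\in P$ and then sees a reward vector $u_t\in[0,1]^V$. This vector may be random and may depend on $x_1,\dots,x_t$. Appendix B proves the following first-order guarantee.

**Lemma 2.2.** *There is an efficient OLO algorithm with the following property for every $T$. Let $u=\mathbf E[\sum_{t\le T}u_t]$ and $A=\mathbf E[\sum_{t\le T}\langle u_t,x_t\rangle]$. Then, for all $y\in P$ and $\delta\in(0,1]$,*
$$A\ge\langle u,y\rangle-\sum_i\big(2y_i\sqrt{L_i}+\rho_i\big)\sqrt{u_i+1},\tag{2.3}$$
$$A\ge(1-\delta)\langle u,y\rangle-4D/\delta.\tag{2.4}$$

## 3 Online monotone submodular maximization

**Theorem 3.1.** *There is an algorithm, given only the matroid, that uses $O(n^2)$ value queries and polynomial time per round and has the following guarantee. For every $T$ and every $c\in[0,1]$ such that $\sum_{t\le T}f_t$ has curvature at most $c$,*
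$$\mathbf E[\operatorname{Reg}_{1-c/e}(T)]=O\left(\min\left\{\sqrt{DT},\ \Big(\frac{D^2T}{c(1-c)}\Big)^{1/3},\ \frac{kD}{c},\ \frac{n\ln(en)}{c}\right\}\right).$$
*The bound $O(\sqrt{DT})$ also holds at the larger ratio $1-c/e+c/(ek)$. All implied constants are absolute.*

### 3.1 Algorithm

Let $\ell_{t,i}=f_t(i\mid V\setminus i)$ and $h_t(S)=f_t(S)-\ell_t(S)$. The function $h_t$ is monotone submodular. Denote its multilinear and Poisson extensions by $H_t$ and $G_t$. Our building block is Algorithm 1.

---

**Algorithm 1** Shifted-path algorithm

**Input:** a matroid $\mathcal M$ and a shift $\beta\in[0,1/8]^V$.

Start the OLO algorithm of Lemma 2.2 on $P$. For $t=1,2,\dots$:

1. Obtain $x_t$ from the OLO algorithm and set $z_t=\beta\circ x_t$.
2. Round $x_t$ to $S_t$, play $S_t$, and observe $f_t$.
3. Draw $s\in[0,1]$ with density $e^{s-1}/(1-1/e)$. Draw $R\sim R(z_t+sx_t)$ and $R'\sim R(z_t)$.
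4. Give the OLO algorithm the rewards
$$u_{t,i}=\ell_{t,i}+(1-1/e)\,h_t(i\mid R)+\tfrac16\beta_i\,h_t(i\mid R').$$

---

A round uses $O(n)$ queries, and $0\le u_{t,i}\le\ell_{t,i}+h_t(i)=f_t(i)\le1$.

The best shift depends on $c$ and $T$, so the final algorithm runs several copies.

---

**Algorithm 2** Combined algorithm

Simulate the following $N\le3n$ copies of Algorithm 1.

- **Uniform copies:** $\beta=\theta\mathbf 1$, for $\theta=2^{-3},2^{-4},\dots,2^{-3-\lceil\log_2k\rceil}$.
- **Density copy:** $\beta=\rho/72$.
- **Contracted copies:** for each $j\in V$, use $\beta=\mathbf 0$ on $\mathcal M/j$ with loops deleted and with functions $f_t(\cdot\mid\{j\})$. Add $j$ to each output. If $k=1$, output $\{j\}$.

Run the algorithm of Lemma 2.2 on the rank-one uniform matroid whose elements are the copies. The reward of a copy is the value under $f_t$ of the set it proposes. Follow each copy with the probability this algorithm assigns to it, and play $\emptyset$ with any remaining probability.

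---

### 3.2 Analysis

We first analyze Algorithm 1. Define
$$\gamma_t=G_t(z_t),\qquad m_t=\nabla G_t(z_t),$$
$$b_t=\int_0^1e^{s-1}G_t(z_t+sx_t)\,ds,\qquad g_t=\int_0^1e^{s-1}\nabla G_t(z_t+sx_t)\,ds.$$
Conditional on the past, $u_t$ has mean $\ell_t+g_t+\frac16\beta\circ m_t$.

A letter without the index $t$ denotes the expected sum over $t\le T$. Thus
$$u=\ell+g+\tfrac16\beta\circ m\le\ell+m,$$
where we used $g\le(1-1/e)m$. Put $B=b+\gamma/6\ge0$. Let $A$ be as in Lemma 2.2, and let $\mathrm{Val}$ be the expected total reward of Algorithm 1.

The curvature condition says that $(1-c)h(i)\le c\ell_i$. Therefore
$$d\le c(\ell_i+d)\qquad\text{whenever }0\le d\le h(i).\tag{3.1}$$
Since $g_i\le h(i)$ and $\ell(V)\le f(V)\le T$, we obtain
$$g_i\le cu_i,\qquad(1-c)\,g(V)\le cT.\tag{3.2}$$
The second inequality uses the assumption, shared with [13], that $f_t\le1$ on all subsets of $V$. It is needed only for the cube-root bound.

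The next two lemmas show that the cost of the shift is quadratic in $\beta$, while its benefit is linear.

**Lemma 3.2.** $\mathrm{Val}\ge A+B-\langle g,\beta^2\rangle$.

*Proof.* Fix a round and condition on the past. Let $z'=\min\{z_t,x_t^2/2\}$ coordinatewise. Then $0\le z_t-z'\le\beta^2/2$, because $\beta_ia-a^2/2\le\beta_i^2/2$ for all $a$. By (2.2) and the monotonicity of $G_t$ and $\nabla G_t$,
$$H_t(x_t)\ge G_t(x_t+z')\ge G_t(x_t+z_t)-\tfrac12\langle\nabla G_t(x_t),\beta^2\rangle.$$
For $s\le7/8$ we have $z_t+sx_t\le x_t$. Hence
$$g_t\ge(e^{-1/8}-e^{-1})\nabla G_t(x_t)\ge\tfrac12\nabla G_t(x_t).$$
Integrating the derivative of $s\mapsto e^{s-1}G_t(z_t+sx_t)$ gives
$$G_t(x_t+z_t)=\gamma_t/e+b_t+\langle g_t,x_t\rangle.$$
By (2.1), $\gamma_t\ge\langle\beta\circ m_t,x_t\rangle$, so $\gamma_t/e\ge\gamma_t/6+\frac16\langle\beta\circ m_t,x_t\rangle$.

Rounding earns at least $\langle\ell_t,x_t\rangle+H_t(x_t)$ in expectation. By the preceding estimates, this is at least
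$$\big\langle\ell_t+g_t+\tfrac16\beta\circ m_t,\ x_t\big\rangle+b_t+\gamma_t/6-\langle g_t,\beta^2\rangle.$$
Sum over $t$ and take expectations. $\square$

**Lemma 3.3.** *Let $\beta_{\min}=\min_i\beta_i$. For every $S\subseteq V$,*
$$B+u(S)\ge\Big(\alpha+\frac{c\beta_{\min}}{18}\Big)f(S)+\frac c{18}\sum_{i\in S}\beta_iu_i.$$

*Proof.* Order $S$ by nonincreasing $\beta_i$. Let $d_i$ be the marginal gain of $i$ under $h$ with respect to its predecessors. Then $0\le d_i\le h(i)$ and $\sum_{i\in S}(\ell_i+d_i)=f(S)$.

For $\tau\in[0,1]$, the set $S_\tau=\{i\in S:\beta_i>\tau\}$ is a prefix of this order. So (2.1), applied at each $z_t$, gives $d(S_\tau)=h(S_\tau)\le\gamma+m(S_\tau)$. Integrating over $\tau$ yields
$$\sum_{i\in S}\beta_id_i\le\Lambda:=\gamma+\sum_{i\in S}\beta_im_i.$$
Since also $\sum_{i\in S}\beta_im_i\le\Lambda$, we have
$$\frac\Lambda6\ge\frac19\sum_{i\in S}\beta_id_i+\frac1{18}\sum_{i\in S}\beta_im_i.\tag{3.3}$$

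Applying (2.1) along the paths $z_t+sx_t$ gives $b+g(S)\ge(1-1/e)h(S)$. Therefore
$$B+u(S)\ge f(S)-\frac{h(S)}e+\frac\Lambda6=\alpha f(S)+\frac1e\sum_{i\in S}\big(c(\ell_i+d_i)-d_i\big)+\frac\Lambda6.$$
Each summand is nonnegative by (3.1), so we may lower its coefficient from $1/e$ to $\beta_i/9$. Together with (3.3), this gives
$$B+u(S)\ge\alpha f(S)+\frac c9\sum_{i\in S}\beta_i(\ell_i+d_i)+\frac1{18}\sum_{i\in S}\beta_im_i.$$
Half of the middle term is at least $c\beta_{\min}f(S)/18$. The other half and the last term together are at least $\frac c{18}\sum_{i\in S}\beta_i(\ell_i+m_i)$. The lemma follows from $u\le\ell+m$. $\square$

We now specialize to the two kinds of shift.

**Lemma 3.4.** *If $\beta=\theta\mathbf 1$ with $0\le\theta\le1/8$, then for all $S\in\mathcal I$ and $\delta\in(0,1]$,*
$$\mathrm{Val}\ge(1-\delta)\Big(\alpha+\frac{c\theta}{18}\Big)f(S)-\frac{4D}\delta-\theta^2g(V).$$

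*Proof.* By (2.4) and $B\ge0$, we have $A+B\ge(1-\delta)(u(S)+B)-4D/\delta$. Apply Lemmas 3.2 and 3.3. $\square$

**Lemma 3.5.** *If $\beta=\rho/72$ and $c>0$, then for all $S\in\mathcal I$,*
$$\mathrm{Val}\ge\Big(\alpha+\frac{c}{1296\,n}\Big)f(S)-O\Big(\frac{n\ln(en)}c\Big).$$

*Proof.* Let $\varepsilon=c/2592$. Then $c\beta/18=2\varepsilon\rho$, and (3.2) gives $\langle g,\beta^2\rangle\le\frac\varepsilon2\langle u,\rho^2\rangle$.

We apply (2.3) with the comparator
$$y=(\mathbf 1-\varepsilon\rho)\circ\mathbf 1_S+\varepsilon\rho^2,$$
which lies in $P$ by Lemma 2.1. Since $\rho_i\sqrt{L_i}\le1$, we have $2\varepsilon\rho_i^2\sqrt{L_i}\le\rho_i$. Hence
$$A\ge u(S)-\varepsilon\sum_{i\in S}\rho_iu_i+\varepsilon\langle u,\rho^2\rangle-2\sum_{i\in S}\sqrt{L_i(u_i+1)}-2\sum_{i\in V}\rho_i\sqrt{u_i+1}.$$
Combining this with Lemmas 3.2 and 3.3, and using $\rho_i\ge1/n$, we get
$$\begin{aligned}\mathrm{Val}\ge\Big(\alpha+\frac{2\varepsilon}n\Big)f(S)&+\sum_{i\in S}\Big(\varepsilon\rho_iu_i-2\sqrt{L_i(u_i+1)}\Big)\\&+\sum_{i\in V}\Big(\frac\varepsilon2\rho_i^2u_i-2\rho_i\sqrt{u_i+1}\Big).\end{aligned}$$
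By the AM–GM inequality, each term of the first sum is at least $-1-L_i/(\varepsilon\rho_i)$. Each term of the second is at least $-1-2/\varepsilon$. Finally, Lemma 2.1 gives $L_i\le\ln(en)$ and $\sum_{i\in S}1/\rho_i\le n$. $\square$

*Proof of Theorem 3.1.* Algorithm 2 runs $O(n)$ copies, so it makes $O(n^2)$ queries per round. Let $\mathrm{ALG}$ be its expected reward, let $S^*$ be optimal, and put $\mathrm{OPT}=f(S^*)\le T$.

Suppose some copy has expected reward at least $(1-\delta)(\alpha+\Delta)\mathrm{OPT}-E$, where $\Delta,E\ge0$ and $\alpha+\Delta\le1$. Inequality (2.4) for the matroid of copies has $\ln(eN)\le3\ln(en)$ in place of $D$. It gives
$$\mathrm{ALG}\ge(\alpha+\Delta-2\delta)\mathrm{OPT}-E-12\ln(en)/\delta.\tag{3.4}$$
The parameter $\delta$ occurs only in the analysis, so we may choose it separately for each bound.

*First and third bounds.* Choose $j\in S^*$ with $f(j)\ge\mathrm{OPT}/k$. By submodularity, $f(\cdot\mid\{j\})$ has curvature at most $c$. Contraction and deletion do not increase $D$. By Lemma 3.4 with $\theta=0$, the copy for $j$ earns at least
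$$f(j)+(1-\delta)\alpha\big(\mathrm{OPT}-f(j)\big)-\frac{4D}\delta\ \ge\ (1-\delta)\Big(\alpha+\frac c{ek}\Big)\mathrm{OPT}-\frac{4D}\delta.$$
Thus (3.4) yields
$$\mathrm{ALG}\ge\Big(\alpha+\frac c{ek}-2\delta\Big)\mathrm{OPT}-\frac{16D}\delta.$$
If $T\ge D$, the choice $\delta=\sqrt{D/T}$ gives regret at most $18\sqrt{DT}$ at ratio $\alpha+c/(ek)$. If $T<D$, that regret is at most $T\le\sqrt{DT}$. For $c>0$, the choice $\delta=c/(2ek)$ gives $\alpha$-regret $O(kD/c)$.

*Fourth bound.* Use Lemma 3.5 in (3.4), with $\Delta=c/(1296n)$ and $\delta=\Delta/2$.

*Second bound.* Let $0<c<1$. For a uniform copy, use Lemma 3.4 and (3.2) in (3.4), with $\Delta=c\theta/18$ and $\delta=\Delta/2$. This gives
$$\alpha\,\mathrm{OPT}-\mathrm{ALG}=O\Big(\frac D{c\theta}+\frac{c\theta^2T}{1-c}\Big).$$
At $\theta_*=\big(D(1-c)/(c^2T)\big)^{1/3}$, both terms equal
$$\frac D{c\theta_*}=\Big(\frac{D^2T}{c(1-c)}\Big)^{1/3}.$$
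There are three cases.

- If $1/(8k)\le\theta_*\le1/8$, some uniform copy has $\theta$ within a factor of two of $\theta_*$.
- If $\theta_*<1/(8k)$, the third bound suffices, since $kD/c\le D/(c\theta_*)$.
- If $\theta_*>1/8$, the first bound suffices, since $\sqrt{DT}=D\sqrt{1-c}/(c\theta_*^{3/2})\le\sqrt8\,D/(c\theta_*)$. $\square$

## 4 A nearly matching lower bound

In this section the player may know $c$ and $T$, use unlimited computation, and query any past function on any set. Each played set also counts as a query.

**Theorem 4.1.** *For every $c_0<1$ there is a constant $K$ with the following property. Let $c\in[0,c_0]$ and $n\ge Kk$. Consider any randomized algorithm for the constraint $|S|\le k$ that makes at most $Q$ queries in $T$ rounds. Then there are monotone submodular functions $f_1,\dots,f_T:2^V\to[0,1]$, whose sum has curvature at most $c$, such that*
$$\mathbf E[\operatorname{Reg}_{1-c/e}(T)]\ge\frac1{74K}\min\left\{T,\ \sqrt{kT},\ \Big(\frac{k^2T}c\Big)^{1/3},\ \frac{k^2}{c\ln(nQ)},\ \frac nc\right\}.$$

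Regret never exceeds $T$. So for $Q=\operatorname{poly}(n,T)$, Theorems 3.1 and 4.1 agree within a factor $O_{c_0}(\ln n\cdot\ln(nT))$.

### 4.1 The two phases

The first lemma supplies elements with unusually large reward. Its proof is in Appendix C.

**Lemma 4.2.** *Throw $wn'$ balls independently and uniformly into $n'\ge2$ bins, where $w\ge1$ is an integer. With probability at least $1-320/n'$, at least $n'/160$ bins receive $w+\sqrt w/13$ or more balls.*

The second lemma hides a good solution among these elements. It modifies the construction of [14] by letting the detection threshold grow with the size of the query.

**Lemma 4.3.** *Let $q\in(0,1]$, and let $U\subseteq V$ satisfy $|U|\ge31k/q$. For each $k$-subset $O\subseteq U$ there is a monotone submodular function $h_O:2^V\to[0,1]$, depending only on $X\cap U$, such that:*

1. *$h_O(\emptyset)=0$, $h_O(i)\le1/k$ for all $i$, and $h_O(O)\ge1-q$;*
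2. *for each fixed $X$ and uniformly random $O$, we have $h_O(X)=1-e^{-|X\cap U|/k}$ with probability at least $1-e^{-qk/2}$.*

*Proof.* Let $\lambda=q/2$. For $(a,b)\in[0,1]\times[0,\infty)$, define
$$\xi=\max\{0,\ a-q-\lambda b\},\qquad\varphi(a,b)=1-(1-\xi)e^{-(a+b-\xi)}\in[0,1].$$
Where $\xi=0$, the function is $1-e^{-a-b}$. Where $\xi>0$, put $E=e^{-q-(1+\lambda)b}$. Then
$$\varphi_a=E,\qquad\varphi_b=E\big(1-(1+\lambda)\xi\big),$$
$$\varphi_{aa}=0,\qquad\varphi_{ab}=-(1+\lambda)E,\qquad\varphi_{bb}=-(1+\lambda)E\big(1-\lambda-(1+\lambda)\xi\big).$$
We have $(1+\lambda)\xi\le(1+\lambda)(1-2\lambda)\le1-\lambda$. So in both regions the first derivatives are nonnegative and the second derivatives are nonpositive. The gradients agree on the common boundary. Hence $\nabla\varphi$ is nonnegative, nonincreasing, and at most $\nabla\varphi(0,0)=(1,1)$.

Define
$$h_O(X)=\varphi\Big(\frac{|X\cap O|}k,\ \frac{|X\cap(U\setminus O)|}k\Big).$$
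Each marginal gain of a new element is the integral of a partial derivative over a segment of length $1/k$. Thus $h_O$ is monotone submodular and $h_O(i)\le1/k$. Also $h_O(O)=1-qe^{-q}\ge1-q$.

For part 2, let $r=|X\cap U|$ and $J=|X\cap O|$. If $\xi>0$, then $J>qk+\lambda(r-J)$, and so $J>(qk+\lambda r)/2$. Let $j$ be the least integer exceeding $(qk+\lambda r)/2$. Then
$$\Pr[J\ge j]\le\binom rj\Big(\frac k{|U|}\Big)^j\le\Big(\frac{erk}{j|U|}\Big)^j\le\Big(\frac{4ek}{q|U|}\Big)^j\le e^{-j}\le e^{-qk/2}.\qquad\square$$

### 4.2 Analysis

Put $\kappa=1-c_0$.

**Lemma 4.4.** *Suppose that positive integers $w,n'$ and a number $q\in(0,1]$ satisfy*
$$\frac{5000k}{\kappa q}\le n'\le n,\qquad wn'\le\frac T2,\qquad cq\sqrt w\le\frac\kappa{260}.$$
*Suppose also that $q=1$ or $qk\ge2\ln(nQ)$. Then some sequence as in Theorem 4.1 forces expected regret at least $k\sqrt w/52$.*

*Proof.* We draw a random sequence independently of the player and bound the average regret.

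*Construction.* Fix $n'$ elements. In each of the first $wn'$ rounds, choose one of them uniformly, call it $i_t$, and set $f_t(S)=\mathbf 1[i_t\in S]$. Let $N_i$ count the times $i$ is chosen. Put
$$\mu=w+\frac{\sqrt w}{13},\qquad U=\{i:N_i\ge\mu\},\qquad\Gamma=\frac{ck\mu}{1-c}\le\frac{2ckw}\kappa.$$
Call this phase *successful* if $|U|\ge n'/160$. By Lemma 4.2, it fails with probability at most $320/n'\le\min\{q,1/2\}$.

After a failure, all remaining functions are zero. After a success, $|U|\ge31k/q$. We then draw a uniform $k$-subset $O\subseteq U$ and use the function $\Gamma h_O/(T-wn')$ in every remaining round. It takes values in $[0,1]$, because $\Gamma\le wn'\le T-wn'$.

*Curvature.* After a failure, $f$ is linear. After a success, elements outside $U$ have constant marginal gains. For $i\in U$,
$$f(i\mid V\setminus i)\ge N_i,\qquad f(i)\le N_i+\frac\Gamma k\le\frac{N_i}{1-c}.$$
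So the curvature is always at most $c$.

*The player's reward.* The expected reward in the first phase is at most $wn'\cdot k/n'=kw$.

Now condition on a successful first phase and on the player's random bits. Run the player with $h_O(X)$ replaced by $1-e^{-|X\cap U|/k}$. This run makes at most $Q$ queries, which do not depend on $O$, and it earns at most $(1-1/e)\Gamma$ in the second phase.

The true run is identical unless one of these queries has a different answer under $h_O$. That event has probability at most $q$. This is trivial if $q=1$. Otherwise Lemma 4.3 bounds the probability by $Qe^{-qk/2}\le1/n\le q$. Hence the expected reward in the second phase is at most $(1-1/e+q)\Gamma$.

*The benchmark.* Since $c(k\mu+\Gamma)=\Gamma$, after a success we have
$$\alpha f(O)\ge\alpha(k\mu+\Gamma)-q\Gamma=k\mu+(1-1/e-q)\Gamma.$$
After a failure, the $k$ most frequent elements have total value at least $kw$. So the benchmark is at least $kw-ckw$.

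Altogether, the expected regret is at least
$$\frac12\cdot\frac{k\sqrt w}{13}-2q\Gamma-qckw\ \ge\ \frac{k\sqrt w}{26}-\frac{5cqkw}\kappa\ \ge\ \frac{k\sqrt w}{52}.\qquad\square$$

*Proof of Theorem 4.1.* Let $K=2.6\cdot10^6/\kappa^2$, and let $M$ be the minimum in the theorem.

Suppose first that $M\le Kk$. For $T'=\min\{T,k\}$ rounds, use $f_t(S)=\mathbf 1[i_t\in S]$ with $i_t$ uniform in $V$. Use zero functions afterwards. The optimum is $T'$, while the player earns at most $T'k/n\le T'/2$ in expectation. The regret is at least $(1/2-1/e)T'\ge M/(8K)$.

Otherwise, let $s=M/(Kk)>1$ and set
$$w=\lfloor s^2\rfloor,\qquad q=\min\Big\{1,\frac\kappa{260cs}\Big\},\qquad n'=k\Big\lceil\frac{5000}{\kappa q}\Big\rceil.$$
Then $cq\sqrt w\le\kappa/260$. By the definitions of $K$ and $M$,
$$n'\le Kk\max\{1,cs\}=\max\{Kk,cM\}\le n,$$
$$wn'\le\max\Big\{\frac{M^2}{Kk},\ \frac{cM^3}{K^2k^2}\Big\}\le\frac T2.$$
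If $q<1$, then $qk=\kappa Kk^2/(260cM)\ge2\ln(nQ)$. So Lemma 4.4 applies. As $w\ge s^2/2$, it gives regret at least $ks/74=M/(74K)$. $\square$

## A Facts about matroid densities

*Proof of Lemma 2.1.*

(1) Clearly $\rho_i\le1$. The coordinates on which $\rho$ is smallest form a nonempty set $U_\tau$. It has rank at least one and at most $n$ elements, so their common value is at least $1/n$.

(2) Let $\psi$ be nonnegative and nonincreasing. Every set $\{i:\psi(\rho_i)>s\}$ has the form $U_\tau$, and $y(U_\tau)\le\operatorname{rk}(U_\tau)=\rho(U_\tau)$. Integrating over $s\ge0$ gives
$$\sum_iy_i\psi(\rho_i)\le\sum_i\rho_i\psi(\rho_i).$$
For $\psi(a)=1/a$, the right side is $n$. For $\psi(a)=\ln(e/a)$, it is at most $D$, by the concavity of $a\ln(e/a)$ and $\rho(V)=k$.

(3) Let $y^\tau$ agree with $y$ on $U_\tau$ and with $\rho$ elsewhere. For each $X\subseteq V$,
$$\begin{aligned}y^\tau(X)&=y(X\cap U_\tau)+\rho(X\cup U_\tau)-\rho(U_\tau)\\&\le\operatorname{rk}(X\cap U_\tau)+\operatorname{rk}(X\cup U_\tau)-\operatorname{rk}(U_\tau)\le\operatorname{rk}(X).\end{aligned}$$
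So $y^\tau\in P$. The required vector is the mean of $y^\tau$ for $\tau$ uniform in $[0,1/\varepsilon]$. $\square$

## B Dual averaging with per-coordinate rates

Write $\operatorname{kl}(y,x)=y\ln(y/x)-y+x\ge0$. For $W\in\mathbb R^V_{\ge0}$, let $a_i(W)=\sqrt{(W_i+1)/L_i}$ and
$$\Phi(y;W)=\sum_i\Big[y_i\big(W_i-\sqrt{L_iW_i}\big)-a_i(W)\operatorname{kl}(y_i,\rho_i)\Big].$$
The algorithm plays
$$x_t=\operatorname*{argmax}_{y\in P}\ \Phi\Big(y;\sum_{s<t}u_s\Big).$$

The objective is strongly concave. The ellipsoid method [12] therefore finds, in polynomial time, a point of $P$ within $\ell_1$-distance $t^{-2}$ of the maximizer. The argument below holds for every sequence of reward vectors, so using these points loses less than $2$ in total. This loss does not affect Theorem 3.1, and we omit it.

*Proof of Lemma 2.2.* Fix a round. Write $W=\sum_{s<t}u_s$, $v=u_t$, $x=x_t$ and $a_i=a_i(W)$. All coordinates of $x$ are positive, because $\rho\in P$ is positive and $\operatorname{kl}(\cdot,\rho_i)$ has slope $-\infty$ at zero. The first-order optimality condition gives
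$$\Phi(y;W)\le\Phi(x;W)-\sum_ia_i\operatorname{kl}(y_i,x_i)\qquad(y\in P).$$

Since $v_i\in[0,1]$,
$$\sqrt{L_i(W_i+v_i)}-\sqrt{L_iW_i}\ge\frac{v_i}{2a_i}\ge\frac{v_i^2}{2a_i}.$$
So when $W$ is replaced by $W+v$, the coefficient $W_i-\sqrt{L_iW_i}$ grows by at most
$$v_i-\frac{v_i^2}{2a_i}\le a_i\ln(1+v_i/a_i).$$
The weights $a_i(W)$ can only grow. Hence, for every $y\in P$,
$$\begin{aligned}\Phi(y;W+v)&\le\Phi(x;W)+\sum_ia_i\big[y_i\ln(1+v_i/a_i)-\operatorname{kl}(y_i,x_i)\big]\\&\le\Phi(x;W)+\langle v,x\rangle.\end{aligned}$$
The last step uses $\max_{y\ge0}\{y\zeta-\operatorname{kl}(y,x)\}=x(e^\zeta-1)$.

Now let $W=\sum_{t\le T}u_t$. Since $\max_{y\in P}\Phi(y;\mathbf 0)=0$, telescoping gives $\sum_t\langle u_t,x_t\rangle\ge\Phi(y;W)$. Using $\operatorname{kl}(y_i,\rho_i)\le y_iL_i+\rho_i$ and $L_i\ge1$, we obtain
$$\sum_t\langle u_t,x_t\rangle\ge\langle W,y\rangle-\sum_i\big(2y_i\sqrt{L_i}+\rho_i\big)\sqrt{W_i+1}.$$
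Taking expectations and applying Jensen's inequality proves (2.3).

For (2.4), let $M=\max_{y\in P}\langle u,y\rangle$ and apply (2.3) at a maximizer. By Cauchy–Schwarz and Lemma 2.1,
$$\sum_iy_i\sqrt{L_i(u_i+1)}\le\sqrt{D(M+k)},\qquad\sum_i\rho_i\sqrt{u_i+1}\le\sqrt{k(M+k)}.$$
Since $k\le D$, we conclude that
$$A\ge M-3\sqrt{D(M+k)}\ge M-\delta(M+k)-\frac{9D}{4\delta}\ge(1-\delta)M-\frac{4D}\delta.\qquad\square$$

## C Additional proof from Section 4

*Proof of Lemma 4.2.* Let $Y$ be the load of a fixed bin minus $w$. It has mean zero and variance $\sigma^2=w(1-1/n')\ge w/2\ge1/2$. The fourth central moment of a binomial variable satisfies $\mathbf E[Y^4]\le3\sigma^4+\sigma^2$, which is at most $5\sigma^4$ here.

Hölder's inequality gives $\mathbf E|Y|\ge\sigma^3/\sqrt{\mathbf E[Y^4]}\ge\sigma/\sqrt5$. So $Y^+=\max\{Y,0\}$ has mean at least $\sigma/(2\sqrt5)\ge2\sqrt w/13$. By the Paley–Zygmund inequality,
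$$\Pr\big[Y\ge\sqrt w/13\big]\ge\frac{(\mathbf E[Y^+])^2}{4\sigma^2}\ge\frac1{80}.$$

Let $Z$ count the bins with load at least $w+\sqrt w/13$, so that $\mathbf E[Z]\ge n'/80$. Bin loads are negatively associated [4]. In particular, increasing functions of two different loads have nonpositive covariance, so $\operatorname{Var}Z\le\mathbf E[Z]$. Chebyshev's inequality gives
$$\Pr[Z<n'/160]\le\frac4{\mathbf E[Z]}\le\frac{320}{n'}.\qquad\square$$
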